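# A Separation Approach to the Birge–Dempster Duality Gap Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Birge and Dempster bounded the Lagrangian duality gap of a stochastic mixed binary program by the Shapley–Folkman theorem and deduced that the gap vanishes as the scenario tree branches more widely. Their argument assumes compact feasible sets that are products of a convex part and a binary part, costs that are sums of a convex term and a binary term, and a rounding condition due to Bertsekas. Under the same assumptions, we give a short proof that the gap is zero on every finite tree. The rounding condition makes the binary variables drop out of the relaxed constraints, and one separating hyperplane completes the argument. Two examples show that the original bound fails if either additivity of the costs or the rounding condition is omitted.

**Keywords:** stochastic integer programming, nonanticipativity, Lagrangian relaxation, duality gap.

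## 1. Introduction

Setup decisions in a production schedule must often be made before demand is known. A scenario model gives each possible future its own copy of these decisions and requires copies with a common history to agree. Pricing these *nonanticipativity* constraints separates the model into deterministic problems, but with integer variables the resulting lower bound may fall short of the optimal value.

Birge and Dempster [1996, Theorem 7] bound this duality gap by $(Km+1)\rho$ under the assumptions recalled in Section 2. Here $K$ counts the non-leaf nodes of the scenario tree, $m$ counts the binary variables per period, and $\rho$ is the largest range of a probability-weighted scenario cost. Their Corollary 2 deduces that the gap tends to zero on uniform trees of increasing degree when cost ranges stay bounded. The proof reduces the number of constraints, represents the dual value through a convex hull, applies the Shapley–Folkman theorem and rounds the scenarios that remain fractional.

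This method comes from Aubin and Ekeland [1976] and Bertsekas [1982] (see Takriti and Birge [2000] for a related stochastic bound). Later treatments of separable problems replace the Shapley–Folkman theorem by extreme point arguments and remove the added $1$ (see, for example, Udell and Boyd [2016] and Vujanic *et al.* [2016]). They still convexify the problem and count exceptional blocks. Vujanic *et al.* also point out that the rounding condition is restrictive.

The closest earlier work is the note of Sen, Higle and Birge [2000], who showed by example that the gap of a general stochastic integer program need not vanish as scenarios are added. We have not been able to consult the text of that note, and we claim no priority for the limitations of the theorem discussed below.

Our contribution is a proof that needs no reduction of constraints, no representation of the dual value and no counting. Section 2 states the model. In Section 3, we observe that the nonanticipativity constraints have a linear dependence with positive weights. Under the assumptions of Birge and Dempster, this reduces the problem to a convex one and the gap to zero. In Section 4, which the main proof does not use, we show that two of the assumptions cannot be omitted and treat a variant with one-sided constraints.

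## 2. The Scenario Model and Lagrangian Relaxation.

Consider a finite horizon and scenarios $i=1,\ldots,N$ with probabilities $p^i>0$. The decision in scenario $i$ is
$$x^i=(y^i,s^i)\in X^i:=Y^i\times S^i,$$
where $Y^i$ is a convex subset of a Euclidean space and $S^i$ is a set of binary vectors with $m$ components per period. Its cost is
$$F^i(x^i)=C^i(y^i)+B^i(s^i),\qquad C^i\ \text{convex}.\tag{1}$$
Convexity is a standing assumption of Birge and Dempster. The additive form (1) is absent from the statement of their Theorem 7, but they adopt it in its proof, at their equation (43). Example 1 below shows that the statement is false without it.

Let $\Sigma_t(i)$ be the set of scenarios whose history agrees with that of $i$ through period $t$. These sets are the nodes of the tree at period $t$. The nonanticipativity constraints are
$$h_t^i(x):=x_t^i\sum_{k\in\Sigma_t(i)}p^k-\sum_{k\in\Sigma_t(i)}p^kx_t^k=0\qquad\text{for all } i,t.\tag{2}$$
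The rows belonging to leaves are identically zero. We abbreviate (2) as $Hx:=\sum_iH^ix^i=0$. No row mixes continuous and binary variables, so we may write $H^ix^i=(L^iy^i,G^is^i)$.

With $X:=\prod_iX^i$ and $F(x):=\sum_ip^iF^i(x^i)$, the primal and dual values are
$$\inf P:=\inf\{F(x): x\in X,\ Hx=0\},\tag{3}$$
$$\sup D:=\sup_{\lambda\ge0}D(\lambda),\qquad D(\lambda):=\inf_{x\in X}\,[F(x)+\lambda^{\top}Hx].\tag{4}$$
The remaining assumptions, which Birge and Dempster take from Bertsekas [1982], are:

(a) *(solvability)* The primal problem has a solution.

(b) *(compactness)* Each set $\{(x^i,F^i(x^i)):x^i\in X^i\}$ is compact.

(c) *(rounding)* For each $i$ and each $\hat x^i\in\operatorname{conv}X^i$, some $x^i\in X^i$ satisfies $H^ix^i\le H^i\hat x^i$.

Finally, $K$ is the number of non-leaf nodes and
$$\rho:=\max_i\,p^i\Big(\max_{X^i}F^i-\min_{X^i}F^i\Big).$$

## 3. The Duality Gap and Convex Separation.

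We use one outside fact: a point not in a nonempty closed convex subset of a Euclidean space can be strictly separated from it by a hyperplane (Rockafellar [1970], Section 11). Its use at the end of the proof is the textbook argument for convex duality.

**Theorem 1.** *In the model (1)–(4), conditions (a)–(c) imply*
$$\inf P=\sup D.$$
*In particular, $\inf P-\sup D\le(Km+1)\rho$.*

**Proof.** At any node $V$ of period $t$, definition (2) gives $\sum_{i\in V}p^ih_t^i(x)=0$ identically in $x$. The vector $\pi$ that gives weight $p^i$ to each row of $h_t^i$ therefore has strictly positive entries and satisfies
$$\pi^{\top}H^i=0,\qquad i=1,\ldots,N.\tag{5}$$

In (c), the vector $H^i\hat x^i-H^ix^i$ is nonnegative and orthogonal to $\pi$, so it is zero. Its binary rows then give $G^i(\operatorname{conv}S^i)=G^iS^i$. This set is both convex and finite, so it is a single point. Thus, on $X$, the vector $Hx$ does not depend on the binary variables. By (1), we may fix each $s^i$ at a minimizer of $B^i$ without changing $\inf P$ or any $D(\lambda)$.

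Now $X$ and $F$ are convex, and hence so is
$$A:=\{(Hx,u):x\in X,\ u\ge F(x)\}.$$
By (b), $A$ is the sum of a compact set and a closed ray, so it is closed. For $\alpha<\inf P$ we have $(0,\alpha)\notin A$, and separation gives $(\lambda,\mu)$ with
$$\lambda^{\top}z+\mu u>\mu\alpha\qquad\text{for all }(z,u)\in A.$$
Since $(0,\inf P)\in A$ by (a), we have $\mu>0$ and may scale to $\mu=1$. Then $D(\lambda)\ge\alpha$. By (5), adding a large multiple of $\pi$ makes $\lambda$ nonnegative without changing $D(\lambda)$. Hence $\sup D\ge\inf P$. The reverse inequality follows by inserting a primal solution in (4). ∎

This proves Theorem 7 of Birge and Dempster. Their Corollary 2 follows at once, with no need for equal probabilities or a uniform bound on the cost ranges.

**Corollary 1.** *For each $\nu$, take a problem satisfying the assumptions of Theorem 1 on a tree with $\nu$ branches at every non-leaf node. The duality gap is zero for every $\nu$, and hence in the limit $\nu\to\infty$.* ∎

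**Remark.** Call a binary variable *shared* if its node contains at least two scenarios. A shared variable of scenario $i$ appears alone, with a positive coefficient, in a row of $G^i$. The proof therefore shows that (c) forces it to be constant on $S^i$. So the assumptions exclude any real binary choice made before the scenario is known.

It also follows that Theorem 1 remains true if $C^i$ depends on the shared binary variables, provided it is convex in $y^i$. When all binary variables are shared, additivity is thus unnecessary.

## 4. The Assumptions and Reduced Constraints.

In their proof, Birge and Dempster choose a representative scenario $i^*$ at each non-leaf node $V$. For the binary variables they retain only the *reduced* rows
$$s_t^{i^*}\sum_{k\in V}p^k-\sum_{k\in V}p^ks_t^k.\tag{6}$$
Setting these to zero gives the same feasible set as before, because a positively weighted average of binary values is binary only when the values agree.

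Their rounding step matches the reduced rows exactly. This amounts to listing each row of (6) in $H$ together with its negative, and assuming (c) for that matrix. The proof of Theorem 1 applies to this formulation too, since giving both members of each pair weight $1$ preserves (5).

We next show that neither additivity nor rounding can be omitted. Both examples have a root with $N$ equally likely leaves, where $N$ is even, so that $K=1$. Variables not mentioned are fixed at zero. The costs are convex and nonnegative, and $\rho=1/N$.

To evaluate the dual, we use a standard two-point argument (see, for example, Cifuentes, Dey and Xu [2024]). Suppose that $a,b\in X$ have zero cost and a nonanticipative midpoint. Then $Ha=-Hb$, so $D(\lambda)\le-|\lambda^{\top}Ha|\le0$ for multipliers of any sign. Since $D(0)=0$, we obtain $\sup D=0$.

**Example 1** *(without additivity).* Choose $y\in[0,1]$ at the root and $s\in\{0,1\}$ at the leaf. Let $F^i=|y-s|$ for odd $i$ and $F^i=|y-\frac12|$ for even $i$. Conditions (a) and (b) are clear, and (c) holds because $H^i$ does not involve $s$.

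Since $\min(y,1-y)+|y-\frac12|=\frac12$, we have $\inf P=\frac14$. Take $a^i=(0,0)$, $b^i=(1,1)$ for odd $i$, and $a^i=b^i=(\frac12,0)$ for even $i$. The gap is then $\frac14$ for every even $N$, whereas $(Km+1)\rho=2/N$.

**Example 2** *(without rounding).* Choose $s\in\{0,1\}^2$ at the root. Let $F^i=|s(1)-s(2)|$ for odd $i$ and $F^i=|s(1)+s(2)-1|$ for even $i$. Every common choice of $s$ has expected cost $\frac12$.

Take $a^i=(0,0)$, $b^i=(1,1)$ for odd $i$, and $a^i=(0,1)$, $b^i=(1,0)$ for even $i$. With either the full or the reduced equations, the gap is $\frac12$, whereas $(Km+1)\rho=3/N$.

In Example 2, condition (c) does hold if each row of (6) is listed only once: round the representative to $(0,0)$ and every other scenario to $(1,1)$. One-sided rounding is therefore insufficient for the reduced *equations*. It is sufficient if the primal constraints are also made one-sided. The resulting problem is a relaxation of the stochastic program, and its shared binary variables need not be constant. Here too the bound has a direct proof, and it loses the factor $m$.

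**Theorem 2.** *In the model (1)–(4), replace the binary equations in (2) by the requirement that each row of (6) be nonpositive, and let $H$ be the matrix of the new system. If (a)–(c) hold for this problem, then*
$$\inf P-\sup D\le K\rho.$$

**Proof.** By (1), the primal and dual problems each split into a continuous part and a binary part. The continuous part has no gap by Theorem 1, so we may assume that all variables are binary.

Apply (c) to the average of the points of $S^i$ to obtain $r^i\in S^i$. A row of $G^i$ has at most one nonzero entry, so it takes at most two values on $S^i$. If it takes two, its value at the average is strictly below the larger one. Hence
$$G^ir^i\le G^is^i\qquad\text{for all }s^i\in S^i.\tag{7}$$

Call a row of (6) *rigid* if the representative's variable in it equals $1$ throughout $S^{i^*}$. Rigid rows are nonnegative on $X$ and vanish at feasible points. Let $\lambda$ equal $M$ on these rows and $0$ on the others. Since $X$ is finite, for large $M$ a minimizer $s$ in (4) makes every rigid row vanish, so that $F(s)=D(\lambda)$.

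Now replace $s^i$ by $r^i$ for each of the at most $K$ representatives. By (7) no row increases, so the rigid rows remain satisfied. In any other row that is not identically zero, the representative's variable has a positive coefficient and is now $0$ by (7). That row is therefore satisfied as well. The new point is feasible and costs at most $D(\lambda)+K\rho$. ∎

## Conclusion.

With product feasible sets, additive costs that are convex in the continuous variables, and conditions (a)–(c), the Birge–Dempster bound follows from a positive dependence among the constraints and one separation argument. The gap is zero for any number of scenarios, because the rounding condition fixes all shared binary decisions. The examples show that a vanishing gap for more general scheduling models requires some assumption beyond a large number of scenarios.
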